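\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Claim}{\mathsf{Claim}}
\newcommand{\Doubt}{\mathsf{Doubt}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\Key}{\mathsf{Key}}

\title{Playing Symmetric Markov Games Without Payoffs or Planning:\\
The Power and Price of Local Imitation}
\author{Claude}
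\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation lets a player who never sees a payoff keep up with one who knows the game.
\citet{ablin} showed that in three classes of symmetric Markov games it suffices to imitate at each state separately, with no knowledge of the transitions.
All three classes reduce to games in which no state favors either player.
We study finite-horizon games in which a player can be ahead or behind, so that exchanging the players sends each state to a known mirror image.
We prove that local imitation still forces a draw.
A rule that sees only one state and its mirror image, and forgets its observations at a logarithmic rate, loses at most $\sqrt{T}\,\mathrm{polylog}\,T$ over $T$ episodes of any fixed such game.
Its dependence on the horizon $H$ is exponential, and we prove that this is unavoidable: with $n\ge H\ge 6$ actions, every local rule can be made to lose $\Omega(\min\{T,n^{\Omega(H)}\sqrt T\})$.
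An exponential lower bound persists for every learner that passes no information from later steps to earlier ones.
More generally, when the transitions are known and information can travel backward only inside windows of $w\le H/6$ steps, the optimal coefficient of $\sqrt T$ in games of polynomial size lies between $2^{\Omega(H/w)}$ and $(H\log T)^{O(H/w)}$ for $T\ge 2^{H/w}$, up to a constant factor.
Thus planning is unnecessary for a draw, but necessary for reaching one in polynomially many episodes.
\end{abstract}

\section{Introduction}
A firm that enters an unfamiliar market may see what its rival does long before it can measure what any decision is worth.
It can then keep a playbook: for each situation, record what the rival did when the rival was in that situation, and respond in kind.
Such a playbook needs no model of the market and no forecast.
But the two firms are seldom in the same situation at the same time.
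When one leads, the other trails, and the informed rival has some control over who leads when.
It may demonstrate how to defend a lead during one season, and let the newcomer have the lead during another.
We ask whether a playbook can withstand this manipulation.

\citet{feldman} showed that a \emph{copycat strategy} loses only $O(n\sqrt T)$ in $T$ rounds of a symmetric zero-sum matrix game with $n$ actions, although it observes no payoffs.
\citet{ablin} carried this result to Markov games.
They considered symmetry at every state (SSG), symmetry under Markov policies (MSG), and symmetry under history-dependent policies (HSG), and reduced the last two to the first.
In an SSG every state has value zero.
The learner therefore need not care which states it visits, and a separate copycat at each state secures a draw.

Many games that we call symmetric behave differently.
The rules of football treat the teams alike, yet the score $1$--$0$ favors one of them.
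Exchanging the teams turns this state into another one, $0$--$1$.
We call games with this kind of symmetry \emph{mirror games}.
Every zero-sum Markov game becomes one if the players toss a coin for their seats.
Our question is the following.
\begin{center}
\textit{\textbf{When a player can be ahead or behind, is local imitation enough,\\ or must a learner without payoffs plan?}}
\end{center}

The answer has two parts.
First, local imitation is enough to force a draw.
The difficulty is that visits to a state and to its mirror image arrive at different times, and the opponent can turn this mismatch into a larger one at the next step.
We control it with one change to the copycat: an observation of age $j$ gets weight about $\log(T/j)$.
The resulting rule balances play at all time scales at once, and this stronger form of balance passes from each step to the next.

Second, local imitation can be exponentially slow, however it is designed.
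We build a four-step gadget that lets the opponent turn one change of policy late in the game into many changes in the values of earlier states.
After stacking these gadgets, the value of the first move changes unpredictably in every one of exponentially many episodes.
The game has polynomial size, and a learner who plans draws it in polynomially many episodes.

\subsection{Related work}
\textbf{Play without payoffs.}
The closest works are \citet{feldman} and \citet{ablin}.
Playing a maximin strategy in a matrix of count discrepancies is the idea of the former, and we follow the model of the latter.
\citet{duersch} characterize the symmetric games in which tit-for-tat cannot be beaten, and \citet{blum} exploit behaviorally biased opponents without seeing payoffs.
Symmetries that permute the states of a multi-agent process appear in \citet{balch}.

\textbf{Approachability and local learning.}
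Balancing visit counts is an approachability problem \citep{blackwell}, and approachability in Markov games can be handled by planning with artificial rewards \citep{yu}.
We do not regard a polynomial bound for a learner who plans over the whole horizon as new.
Counterfactual regret minimization \citep{cfr} and V-learning \citep{vlearning} run a learner at each decision point, but feed it values from later steps.
\citet{liu} discuss limits of such stepwise methods when payoffs are observed.
Our local rule receives no values from anywhere.

\textbf{Imitation learning.}
Local imitation resembles behavior cloning, while planning with artificial rewards resembles apprenticeship learning \citep{abbeel,syed}.
For a fixed expert, errors of cloning compound only polynomially in the horizon \citep{ross,rajaraman,foster}.
In our competitive setting the opponent changes its policy over time, and the gap between the two approaches is exponential.

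\textbf{Techniques.}
Our payoff redistribution is potential-based shaping \citep{ng,kakade}, in the role it plays for \citet{ablin}.
Dyadic time scales are standard in adaptive online learning \citep{daniely}, and the summation in Lemma~\ref{lem:pair} is a discrete relative of the estimates for Young integrals \citep{young}.
The first step of our hard game adapts the $\sqrt T$ example of \citet{zamir}, and one of our secrecy arguments uses the one-time pad \citep{shannon}.

\section{Preliminaries}
\subsection{Markov games}
A finite-horizon zero-sum Markov game has states $S=S_1\sqcup\dots\sqcup S_H$ with $S_1=\{s_1\}$, and actions $A=[n]$.
At $s\in S_h$, the learner and the opponent simultaneously choose $a,b\in A$.
The opponent pays the learner $u(s,a,b)\in[-1,1]$, and if $h<H$ the next state is drawn from $P(\cdot\mid s,a,b)\in\Delta(S_{h+1})$.
We call the triple $(s,a,b)$ a \emph{step}.
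Unreachable states are deleted, so uniformly random play visits each state with positive probability.

A policy may depend on the history of the episode, and is \emph{Markov} if it depends only on the state.
The expected total payoff under policies $\pi^1,\pi^2$ is $V^{\pi^1,\pi^2}(s_1)$.
Backward induction gives a Markov maximin policy, which secures the value of each state against every policy of the opponent.

\subsection{Matrix games}
We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\val(M)=\max_p\min_{p'}p^\top Mp'$ for the value of a matrix game.
We use the facts
\begin{equation}\label{eq:val}
\val(0)=0,\qquad |\val(M)-\val(M')|\le |M-M'|,\qquad \val(-M^\top)=-\val(M).
\end{equation}
The last is the minimax theorem.

\section{Problem definition and main results}
The game is repeated for $T$ episodes, with policies $\pi^1_t,\pi^2_t$ in episode $t$.
The learner sees states and actions, and never sees payoffs.
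It does not know $P$ unless we say so.
The opponent knows the game and may adapt to the past.
As in \citet{ablin}, performance is measured by
\[
\Loss_T=\E\Big|\sum_{t=1}^T V^{\pi_t^1,\pi_t^2}(s_1)\Big|.
\]

A \emph{mirror} is an involution $\sigma$ of $S$ that maps each $S_h$ to itself.
The state $\sigma s$ is $s$ as seen from the other seat, and the learner knows $\sigma$.
A function $f$ on steps is \emph{odd} if $f(\sigma s,b,a)=-f(s,a,b)$ for all $s,a,b$.

\begin{assumption}[Mirror game]\label{as:mirror}
The payoff $u$ is odd, and $P(\sigma s'\mid\sigma s,b,a)=P(s'\mid s,a,b)$ for all $s,s',a,b$.
\end{assumption}

Our local rule needs less.
\emph{Self-play} of a Markov policy $\pi$ means that at each state $s$ the learner uses $\pi(s)$ and the opponent uses $\pi(\sigma s)$.

\begin{assumption}[Fair game]\label{as:fair}
Under self-play of every Markov policy, (i) the states $s$ and $\sigma s$ are visited with equal probability for every $s$, and (ii) the expected total payoff is zero.
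\end{assumption}

Every mirror game is fair, and every SSG, MSG and HSG is fair with $\sigma$ the identity (Appendix~\ref{app:examples}).
The next parameter measures how far an advantage can be handed on.

\begin{definition}[Depth]
A state $s'$ \emph{tilts} a later state $s$ if $\Pr(s\mid s',a,b)-\Pr(\sigma s\mid s',a,b)$ depends on $(a,b)$.
Here $\Pr$ is the probability of a visit when both players act uniformly after the step $(s',a,b)$.
The \emph{depth} $D$ is the largest $d$ for which there are $d+1$ states, each tilting the next.
\end{definition}

Always $D\le H-1$, and $D=0$ when $\sigma$ is the identity.
Finally, we classify learners by the information they use.
Both classes below allow unlimited computation and a private random seed shared by all states.

\begin{definition}[Local and windowed learners]
A learner is \emph{local} if its action at $s$ in episode $t$ depends only on its seed, on $s$ and $t$, and on the record of earlier visits to $\{s,\sigma s\}$, meaning their episode numbers and steps.

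A learner is \emph{$w$-windowed} if its action at step $h$ depends only on its seed, the history of the current episode, and the first $w\lceil h/w\rceil$ steps of each earlier episode.
\end{definition}

A windowed learner can pass information forward freely, but backward only within a window of $w$ steps.
Local learners are $1$-windowed, and $H$-windowed learners are unrestricted.

\subsection{Our results}
Throughout, $\lambda=\lceil\log_2T\rceil+2$.
First, local imitation draws every fair game.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is local, uses no knowledge of $P$, $u$ or $D$, and runs in time $\mathrm{poly}(|S|,n,T)$.
In every fair game of depth $D$ and against every opponent,
\[
\Loss_T\le(6nH\lambda)^{D+1}\sqrt{|S|HT}.
\]
\end{theorem}

Given condition (i), the class of payoffs in this theorem cannot be enlarged.

\begin{proposition}\label{prop:max}
Fix transitions satisfying Assumption~\ref{as:fair}(i).
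Suppose a learner, local or not, has $\Loss_T=o(T)$ for all opponents and all payoffs satisfying Assumption~\ref{as:fair}(ii).
Then for every other payoff, some fixed Markov opponent forces $\Loss_T=\Omega(T)$.
\end{proposition}

Next, the exponential factor in Theorem~\ref{thm:upper} is necessary.
We say that given transitions \emph{force a deficit} $\Delta$ on a class of learners if the following holds.
For every learner in the class, even one that knows the transitions, there are a payoff satisfying Assumption~\ref{as:mirror} and a sequence of deterministic Markov opponent policies, both fixed before play, under which the learner's expected total payoff is at most $-\Delta$.
In particular, $\Loss_T\ge\Delta$.

\begin{theorem}\label{thm:local}
Let $L\ge1$, $H\ge4L+2$ and $n\ge\max\{4,2L+1\}$.
There are deterministic transitions with horizon $H$, $n$ actions and at most $24nL^3+H$ states that, for every $T$, force on local learners a deficit
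\[
\tfrac1{20}\min\big\{T,\sqrt{n^LT}\big\}.
\]
\end{theorem}

Take $6\le H\le n$, $L=\lfloor(H-2)/4\rfloor$ and $n^H\le T\le2^{n^2}$.
Theorems~\ref{thm:upper} and~\ref{thm:local} then show that, over mirror games with at most $n^4$ states, the optimal worst-case loss of a local learner is $n^{\Theta(H)}\sqrt T$ as $n\to\infty$.

One might hope to avoid this cost by pooling the observations of different states, or by planning a few steps ahead.
Neither is enough.

\begin{theorem}\label{thm:window-lower}
Let $L,w\ge1$ and $H\ge(4L+2)w$.
There are deterministic transitions with horizon $H$, $4L^2+1$ actions and $O(wL^4+H)$ states that, for every $T$, force on $w$-windowed learners a deficit
\[
\tfrac1{20}\min\big\{T,\sqrt{2^LT}\big\}.
\]
\end{theorem}

Finally, the number of windows also governs the upper bound.

\begin{theorem}\label{thm:window-upper}
For every $w\le H$, there is a $w$-windowed learner that, given the transitions of a mirror game, runs in time $\mathrm{poly}(|S|,n,T)$ and guarantees
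\[
\Loss_T\le\big(3n\lambda\sqrt{w|S|}\big)^{\lceil H/w\rceil}\sqrt T.
\]
\end{theorem}

\textbf{Significance of results.}
In the games of \citet{ablin}, local imitation is both sufficient and efficient.
Our results separate these two properties.
Sufficiency holds in great generality: with a coin toss for seats, a learner can break even in any finite-horizon zero-sum Markov game without computing a value function or estimating a transition.
Efficiency survives at bounded depth and fails in general.
On the polynomial-size games of Theorem~\ref{thm:window-lower} with $w=1$, every learner without backward information can be made to lose $1/20$ per episode on average for $2^{\lfloor(H-2)/4\rfloor}$ episodes.
On the same games, full planning loses at most $\mathrm{poly}(H)\,\lambda\sqrt T$.

\section{Copycat strategy in fair games}\label{sec:upper}
This section proves Theorem~\ref{thm:upper}.
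Let $I_t(s,a,b)$ indicate that episode $t$ contains the step $(s,a,b)$, and define the \emph{discrepancy}
\[
y_t(s,a,b)=I_t(s,a,b)-I_t(\sigma s,b,a).
\]
The array $y_t$ is odd and has $|y_t|^2\le2H$.
For every odd $f$,
\begin{equation}\label{eq:odd}
\langle f,I_t\rangle=\tfrac12\langle f,y_t\rangle .
\end{equation}
Set $N=2^{\lambda-1}\ge2T$ and $\mathcal D=\{1,2,4,\dots,N\}$.
The weight of an observation of age $j$ is
\[
K(j)=\sum_{m\in\mathcal D}\max\{0,\,1-j/m\}.
\]
It decreases from $K(0)=\lambda$ to $K(N)=0$, roughly as $\log_2(N/j)$.

\begin{algorithm}[H]
\caption{Copycat with fading memory}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input}: the mirror $\sigma$ and the number of episodes $T$.
\FOR{each episode $t$ and each state $s$ visited in it}
\STATE \textbf{form} the matrix $M_t(s)$ with entries $M_t(s,a,b)=-\sum_{\tau<t}K(t-\tau)\,y_\tau(s,a,b)$.
\STATE \textbf{play} an action drawn from a maximin strategy of $M_t(s)$.
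\ENDFOR
\end{algorithmic}
\end{algorithm}

If $s=\sigma s$, then $M_t(s)$ is skew-symmetric and has value zero, which is what the usual copycat analysis uses.
Otherwise the learner secures $\val(M_t(s))$ at $s$ and its negative at $\sigma s$.
These amounts need not cancel, even when the two states are visited equally often, because the value changes between visits.
Lemma~\ref{lem:shape} expresses the mismatch in visits through earlier discrepancies, and Lemma~\ref{lem:pair} bounds its effect.

\subsection{Redistributing payoffs and visits}
For a real function $f$ on steps, let $V_f(s)$ be the expected sum of $f$ from $s$ onward under uniform play.
Define
\[
\hat f(s,a,b)=f(s,a,b)+\sum_{s'}P(s'\mid s,a,b)V_f(s')-V_f(s),
\]
where the sum is empty at step $H$.

\begin{lemma}\label{lem:shape}
Suppose Assumption~\ref{as:fair}(i) holds, and $f$ has expected sum zero under self-play of every Markov policy.
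Then $\hat f$ is odd, and $f$ and $\hat f$ have the same expected sum under every pair of history-dependent policies.
\end{lemma}
\begin{proof}
The terms $V_f$ telescope in expectation, leaving $V_f(s_1)$.
This is zero because uniform play is self-play, so the expected sums agree.

Under uniform actions $\hat f$ has mean zero at every state.
Let $\pi$ be uniform except that $\pi(s)=p$ and $\pi(\sigma s)=p'$.
In self-play, $s$ and $\sigma s$ are reached with their probabilities under uniform play, which are equal and positive.
If $s\ne\sigma s$, it follows that $\hat f(s,p,p')+\hat f(\sigma s,p',p)=0$ for all $p,p'$, with $\hat f$ extended bilinearly.
If $s=\sigma s$, it follows that $\hat f(s,p,p)=0$ for all $p$.
Taking $p$ uniform on one or two actions shows that $\hat f(s,\cdot,\cdot)$ is skew-symmetric.
\end{proof}

In a fair game the lemma applies to $u$, and $\hat u$ is bounded entrywise by $2H$.
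It also applies to $f_s(s',a,b)=\Ind[s'=s]-\Ind[s'=\sigma s]$.
From the definitions, $\hat f_s(s',\cdot,\cdot)=0$ unless $s'$ tilts $s$.
For earlier $s'$, the number $\hat f_s(s',a,b)$ is a signed sum of four visit probabilities, each of which sums to one as $s$ ranges over a layer.
Hence
\begin{equation}\label{eq:column}
\sum_{s\in S}|\hat f_s(s',a,b)|\le4H\qquad\text{for all }s',a,b.
\end{equation}

\subsection{Balance at every time scale}
Consider finitely supported sequences indexed by $\mathbb Z$, with values in a Euclidean space.
Write $|y|_2^2=\sum_t|y_t|^2$.
Let $U$ be the shift $(Uy)_t=y_{t-1}$, and let $B_m=1+U+\dots+U^{m-1}$ sum over $m$ consecutive episodes.
Define the norm
\[
\|y\|^2=\sum_{m\in\mathcal D}\frac{|B_my|_2^2}{m}.
\]
In the next two lemmas, $y$ is any such sequence supported on $[T]$, and $M=-\sum_{j\ge1}K(j)U^jy$.

\begin{lemma}\label{lem:energy}
We have $\big|\sum_ty_t\big|\le\sqrt2\,\|y\|$ and
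$\|y\|^2=\lambda\sum_t|y_t|^2-2\sum_t\langle M_t,y_t\rangle$.
\end{lemma}
\begin{proof}
At least $N/2$ intervals of length $N$ contain $[T]$, so the term $m=N$ gives the inequality.
Exactly $\max\{0,m-|t-\tau|\}$ intervals of length $m$ contain both $t$ and $\tau$.
Thus $\|y\|^2=\sum_{t,\tau}K(|t-\tau|)\langle y_t,y_\tau\rangle$, which is the identity.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\phi$ be a real $\beta$-Lipschitz function with $\phi(0)=0$.
For every finitely supported real sequence $x$,
\[
\Big|\sum_t\phi(M_t)\,x_t\Big|\le\sqrt2\,\beta\lambda\,\|y\|\,\|x\|.
\]
\end{lemma}
\begin{proof}
Below, $m$ ranges over $\mathcal D\setminus\{N\}$.
Since $B_{2m}=(1+U^m)B_m$,
\[
x=\sum_m\Big(\frac{B_mx}{m}-\frac{B_{2m}x}{2m}\Big)+\frac{B_Nx}{N}
 =\sum_m\frac{(1-U^m)B_mx}{2m}+\frac{B_Nx}{N}.
\]
Pair this with a sequence $v$, move $1-U^m$ onto $v$ by taking its adjoint, and apply Cauchy--Schwarz.
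As shifts are isometries, we obtain
\[
\Big|\sum_tv_tx_t\Big|\le[v]\,\|x\|,\qquad\text{where}\quad
[v]^2=\sum_m\frac{|(1-U^m)v|_2^2}{4m}+\frac{|v|_2^2}{N}.
\]
For $v_t=\phi(M_t)$, comparing term by term gives $[v]\le\beta[M]$.
It remains to show that $[M]^2\le2\lambda^2\|y\|^2$.

Since $1-U^m=(1-U)B_m$,
\[
(1-U^m)M=-\Big(K(1)U-\sum_{j\ge2}\big(K(j-1)-K(j)\big)U^j\Big)B_my .
\]
The absolute values of the coefficients sum to $2K(1)\le2\lambda$.
So $|(1-U^m)M|_2\le2\lambda|B_my|_2$, and the sum over $m$ in $[M]^2$ is at most $\lambda^2\|y\|^2$.

For the last term, write $M=-\sum_{j=1}^{N-1}(K(j)-K(j+1))\,UB_jy$.
The coefficients here are nonnegative and sum to at most $\lambda$.
The binary expansion of $j<N$ and Cauchy--Schwarz give
\[
|B_jy|_2\le\sum_m|B_my|_2\le\Big(\sum_mm\Big)^{1/2}\|y\|\le\sqrt N\,\|y\|.
\]
Hence $|M|_2^2/N\le\lambda^2\|y\|^2$.
\end{proof}

The same norm measures $x$ and $y$ in Lemma~\ref{lem:pair}.
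This lets us apply it layer after layer without increasing the exponent of $T$.

\subsection{Propagating the bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is local by inspection and solves one matrix game per step.
Let $y(s)$ be the sequence of matrices $y_t(s,\cdot,\cdot)$, and set
\[
\En(s,a,b)=\big(\E\|y(s,a,b)\|^2\big)^{1/2},\qquad
\En(s)=\big(\E\|y(s)\|^2\big)^{1/2},\qquad
\nu(s)=\E\sum_t|y_t(s)|^2 .
\]
Then $\sum_{a,b}\En(s,a,b)\le n\En(s)$ and $\sum_s\nu(s)\le2HT$.

\emph{One state.}
Fix $s$ and let $v_t=\val(M_t(s))$, which is determined by earlier episodes.
Because $M_t$ is odd,
\[
\langle M_t(s),y_t(s)\rangle=\langle M_t(s),I_t(s)\rangle+\langle M_t(\sigma s),I_t(\sigma s)\rangle .
\]
By \eqref{eq:val}, the learner secures $v_t$ in conditional expectation on a visit to $s$, and $-v_t$ on a visit to $\sigma s$.
Apply Lemma~\ref{lem:shape} to $f_s$, conditionally on the earlier episodes and the current policies, and then use \eqref{eq:odd}:
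\[
\E\langle M_t(s),y_t(s)\rangle\ \ge\ \E\big[v_t\langle f_s,I_t\rangle\big]=\E[v_tx_t],
\qquad\text{where }x_t=\tfrac12\langle\hat f_s,y_t\rangle .
\]
Lemmas~\ref{lem:energy} and~\ref{lem:pair}, followed by Cauchy--Schwarz, now give
\[
\En(s)^2\le\lambda\nu(s)+2\sqrt2\,\lambda\,\En(s)\big(\E\|x\|^2\big)^{1/2}.
\]
We solve this quadratic inequality and apply the triangle inequality to $x$:
\begin{equation}\label{eq:rec}
\En(s)\le\sqrt{\lambda\nu(s)}+\sqrt2\,\lambda\sum_{s',a,b}|\hat f_s(s',a,b)|\,\En(s',a,b).
\end{equation}

\emph{All states.}
Define
\[
\Gamma(s,s')=\sqrt2\,\lambda\sum_{a,b}|\hat f_s(s',a,b)|\,\frac{\En(s',a,b)}{\En(s')},
\]
with $\Gamma(s,s')=0$ if $\En(s')=0$.
Then \eqref{eq:rec} reads $\En\le\sqrt{\lambda\nu}+\Gamma\En$ coordinatewise.
By \eqref{eq:column}, each column of the nonnegative matrix $\Gamma$ sums to at most $6nH\lambda$.
Also $\Gamma(s,s')=0$ unless $s'$ tilts $s$, so $\Gamma^{D+1}=0$.
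Iterating,
\[
\sum_s\En(s)\le\sum_{d=0}^D(6nH\lambda)^d\sum_s\sqrt{\lambda\nu(s)}
\le2(6nH\lambda)^D\sqrt{2\lambda|S|HT}.
\]

\emph{The payoff.}
Let $G_t=\langle\hat u,I_t\rangle$.
By \eqref{eq:odd}, Lemma~\ref{lem:energy} and $|\hat u(s)|\le2Hn$,
\[
\E\Big|\sum_tG_t\Big|\le\sqrt2\,Hn\sum_s\En(s)\le4nH\sqrt\lambda\,(6nH\lambda)^D\sqrt{|S|HT}.
\]
By Lemma~\ref{lem:shape}, the variables $G_t-V^{\pi^1_t,\pi^2_t}(s_1)$ are martingale differences.
As $|G_t|\le2H^2$, their sum has expected absolute value at most $2H^2\sqrt T\le2H\sqrt{|S|HT}$.
Adding the two bounds proves the theorem.
\end{proof}

\subsection{General sum case}
Suppose Assumption~\ref{as:fair}(i) holds and the players have payoffs $u^1,u^2\in[-1,1]$ with $u^2(s,a,b)=u^1(\sigma s,b,a)$.
Then $(u^1-u^2)/2$ is odd, so it defines a fair game (Appendix~\ref{app:examples}).
The same algorithm therefore keeps the expected absolute difference between the players' cumulative values within twice the bound of Theorem~\ref{thm:upper}.

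\section{Lower bound analysis}\label{sec:lower}
We prove Theorems~\ref{thm:local} and~\ref{thm:window-lower} with one construction.
Its basic part is a \emph{lock}: a state where the mover may pay to guess a key, at odds that are fair for a uniform guess.
While the opponent declines to guess, the lock is worth zero to it, and also to a learner who has not seen the key.
Once the opponent starts using the key, the lock has positive value.
The opponent thus chooses when the value changes.
A series of such changes encodes new keys for locks earlier in the game, where the process repeats at a higher frequency.

\subsection{The game}
Let $q=2L$ and $c_\ell=(1-1/q)^\ell$, so that $c_L\ge1/2$.
The construction uses an alphabet $Z$, an integer $R$, a hidden symbol $z_0\in Z$, and surjections $\key_{\ell,r,i}:Z\to\Zq$ for $\ell\in[L]$, $r\in[R]$ and $i\in Z$.
We use two instances.
\begin{center}
\begin{tabular}{llll}
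\toprule
Learner & $Z$ & $R$ & $\key_{\ell,r,i}(z)$\\
\midrule
local & $\Zq$ & $n$ & $z$\\
$1$-windowed & $\Zq^2$ & $2$ & $z(r)+\alpha_{\ell,r,i}$\\
\bottomrule
\end{tabular}
\end{center}
Here $z(r)$ is the $r$th coordinate of $z$, and the offsets $\alpha_{\ell,r,i}$ are independent and uniform in $\Zq$.

Each layer after the first has a sink, which pays zero and leads to the next sink.
Every other state after the first consists of a \emph{node} and a \emph{mover}, and only the mover's action has an effect.
The mirror fixes $s_1$ and the sinks, and otherwise exchanges the mover.
For $\ell\in[L]$, $r\in[R]$, $i\in Z$ and $\kappa\in\Zq$, the nodes and the mover's options are as follows.
All payments are between the two players.
\begin{itemize}[leftmargin=*]
\item $\Claim_\ell(i)$: choose $r\in[R]$. The other player moves at $\Doubt_\ell(r,i)$.
\item $\Doubt_\ell(r,i)$: either \emph{test}, in which case the other player moves at $\Lock_\ell(r,i)$; or, if $r<R$, choose $j\in Z$, pay $c_\ell$, and move at $\Lock_\ell(r+1,j)$.
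\item $\Lock_\ell(r,i)$: either \emph{quit} to the sink; or guess $\kappa\in\Zq$, pay $c_{\ell-1}/q$, and move at $\Key_\ell(r,i,\kappa)$.
\item $\Key_\ell(r,i,\kappa)$: choose $z\in Z$, pay $1$ if $\key_{\ell,r,i}(z)\ne\kappa$, and move at $\Claim_{\ell-1}(z)$.
\item $\Claim_0(i)$: receive $\Ind[i=z_0]$. Any remaining steps are spent in sinks.
\end{itemize}
Fix distinct $z^+,z^-\in Z$.
At $s_1$ the learner chooses $(g,e)\in\{\pm1\}^2$, the opponent chooses $(g',e')\in\{\pm1\}^2$, and the learner receives
\[
\frac{c_L}{4}\big(e'g-eg'-e+e'\big).
\]
If $e=e'$, play goes to the sink.
Otherwise the player whose second coordinate is $+1$ moves at $\Claim_L(z^+)$.

At every state, surplus actions duplicate the first option.
This is a mirror game with payoffs in $[-1,1]$, and it needs $4L+2$ layers.
Its transitions are deterministic and depend on neither $z_0$ nor the offsets.
There are at most $2L|Z|(1+2R+Rq)+2|Z|+H$ states, and $\max\{4,R,|Z|+1,q+1\}$ actions suffice.
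This gives the sizes stated in both theorems.

\subsection{The opponent}
We describe a random sequence of policies that does not depend on the learner.
There are $R^L$ consecutive \emph{phases}.
Divide the episodes as evenly as possible among the first $F=\min\{T,R^L\}$ phases, and leave the rest empty.

\textbf{The first step.}
The signs $e'_t$ are independent and uniform.
For each phase, let $\theta$ be the sign of the sum of its $e'_t$, with ties giving $+1$.
In episode $t$ of that phase, let $\mu_t$ be the conditional mean of $\theta$ given $e'_1,\dots,e'_{t-1}$.
Draw $g'_t\in\{\pm1\}$ with mean $\mu_t$, using a fresh coin.

\textbf{Symbols.}
For $0\le\ell\le L$, group the phases into \emph{$\ell$-periods} of $R^{L-\ell}$ consecutive phases.
Each period carries a symbol in $Z$.
For $\ell<L$ these symbols are uniform and independent of each other and of all other choices, and the symbol of the single $0$-period is $z_0$.
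An $L$-period is a phase, and its symbol is $z^+$ if $\theta=1$ and $z^-$ otherwise.

In a given episode, let $z_\ell$ be the symbol of the current $\ell$-period.
For $\ell\ge1$, let $r_\ell\in[R]$ be the position of that period within the current $(\ell-1)$-period.
Call $\Lock_\ell(r,i)$ \emph{open} if $r\le r_\ell$ and the $r$th $\ell$-period of the current $(\ell-1)$-period has symbol $i$.
Otherwise call it \emph{closed}.
Its \emph{current key} is $\key_{\ell,r,i}(z_{\ell-1})$.

\textbf{Later steps.}
When it is the mover, the opponent acts as follows.
\begin{itemize}[leftmargin=*,nosep]
\item At $\Claim_\ell(i)$ with $\ell\ge1$, it chooses $r_\ell$.
\item At $\Doubt_\ell(r,i)$, it chooses the $j$ with $\Lock_\ell(r+1,j)$ open if $r<r_\ell$, and tests otherwise.
\item At an open lock it guesses the current key, and at a closed lock it quits.
\item At $\Key_\ell(r,i,\kappa)$, it chooses $z_{\ell-1}$ if $\kappa$ is the current key, and otherwise the first preimage of $\kappa$ under $\key_{\ell,r,i}$.
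\end{itemize}
Wherever its action has no effect, it plays action $1$.

\subsection{What the learner can gain}
In each episode, assign the following \emph{nominal values} to the mover:
\begin{align*}
W(\Claim_\ell(i))&=c_\ell\,\Ind[i=z_\ell],&
W(\Doubt_\ell(r,i))&=-c_\ell\,\Ind[r=r_\ell,\ i=z_\ell],\\
W(\Lock_\ell(r,i))&=c_\ell\,\Ind[\text{the lock is open}],&
W(\Key_\ell(r,i,\kappa))&=c_{\ell-1}\,\Ind[\kappa=\key_{\ell,r,i}(z_{\ell-1})].
\end{align*}
The nominal value to the other player is $-W$.
It is zero at sinks and after the last step.
The \emph{yield} of an option is the mover's immediate payoff plus the nominal value of the next state to that same player.

\begin{lemma}\label{lem:nominal}
At every node, the opponent's option has yield $W$.
At every node other than a closed lock, all options have yield at most $W$.
At a lock of level $\ell$, the guess $\kappa$ has yield $c_{\ell-1}(\Ind[\kappa\text{ is the current key}]-1/q)$.
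\end{lemma}
\begin{proof}
There is nothing to check at $\Claim_0$.
At $\Claim_\ell(i)$, option $r$ yields $c_\ell\Ind[r=r_\ell,\,i=z_\ell]$, which is maximized by $r_\ell$.

At $\Doubt_\ell(r,i)$, every yield is $0$ or $-c_\ell$.
If $r<r_\ell$, choosing the open lock in position $r+1$ yields $0$.
If $r\ge r_\ell$, every choice of $j$ yields $-c_\ell$, and testing yields $0$ unless $(r,i)=(r_\ell,z_\ell)$.

At a lock, the formula for a guess follows from the definition.
The correct guess yields $c_{\ell-1}(1-1/q)=c_\ell$, and quitting yields $0$.

At $\Key_\ell(r,i,\kappa)$, a preimage $z$ of $\kappa$ yields $c_{\ell-1}\Ind[z=z_{\ell-1}]$.
Any other $z$ yields at most $c_{\ell-1}-1\le0$.
A preimage exists by surjectivity, so the maximum is $W$ and the opponent attains it.
\end{proof}

So the learner can exceed a nominal value only by guessing the key of a closed lock.
It lacks the information to do this profitably.

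\begin{lemma}\label{lem:secret}
Consider either instance with a learner of the corresponding class.
Fix $t,\ell,r,i,\kappa$.
Condition on the event, if it has positive probability, that in episode $t$ the node $\Lock_\ell(r,i)$ is closed, the learner moves there, and it guesses $\kappa$.
Then the current key of this lock is uniform in $\Zq$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ consist of the learner's seed, all of the opponent's actions at $s_1$, all symbols of levels at least $\ell$, and all offsets of levels above $\ell$.
It determines when each lock of level $\ell$ is open.
It also determines the opponent's policies in all layers before these locks.
The learner is $1$-windowed in both instances, so by induction over episodes and steps, $\mathcal G$ determines all play in those layers.
In particular, it determines all visits to the locks of level $\ell$.
The symbols of level $\ell-1$ and the offsets of level $\ell$ are independent of $\mathcal G$.
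Fix a value of $\mathcal G$ for which our lock is closed in episode $t$.

\emph{Local learners.}
Condition also on the symbols of all earlier $(\ell-1)$-periods.
An open lock stays open until its $(\ell-1)$-period ends, so our lock has been closed throughout the current one.
The conditioning therefore determines every action of the opponent at this lock up to episode $t$.
By induction it determines the lock's entire record, and hence the learner's guess.
The current key $z_{\ell-1}$ is still uniform.

\emph{Windowed learners.}
Let $z^{(p)}$ be the symbol of the $p$th $(\ell-1)$-period, and $i(p,\rho)$ the symbol of its $\rho$th $\ell$-period.
The key of the lock that opens in that $\ell$-period is
\[
Y_{p,\rho}=z^{(p)}(\rho)+\alpha_{\ell,\rho,i(p,\rho)}.
\]
Condition on all $Y_{p,\rho}$ whose periods have begun by episode $t$.
Together with $\mathcal G$, these determine the opponent's policies through the layer of our lock in episodes $1,\dots,t$.
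They therefore determine the learner's guess.
Each $Y_{p,\rho}$ contains its own independent uniform summand $z^{(p)}(\rho)$, so the offsets remain independent and uniform.

Let $p$ now be the current $(\ell-1)$-period.
The key in question is $z^{(p)}(r)+\alpha_{\ell,r,i}$.
If $r>r_\ell$, then $z^{(p)}(r)$ is independent of the offsets and of everything conditioned on, so the key is uniform.
If $r\le r_\ell$, then $i\ne i(p,r)$ because the lock is closed.
The key equals $Y_{p,r}+\alpha_{\ell,r,i}-\alpha_{\ell,r,i(p,r)}$, and is again uniform.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:window-lower}]
First consider either instance as described, so that $w=1$.
In episode $t$, write $\overline W(s)$ for the nominal value of $s$ to the learner, and $u_h$ for its payoff at step $h$.
Its total payoff is
\[
\big(u_1+\overline W(s_2)\big)+\sum_{h=2}^H\big(u_h+\overline W(s_{h+1})-\overline W(s_h)\big).
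\]
By Lemma~\ref{lem:nominal}, each term of the sum is at most zero unless the learner guesses at a closed lock.
By Lemma~\ref{lem:secret}, such guesses contribute zero in expectation.
The expected payoff is therefore at most the expectation of the first bracket.
Since $W(\Claim_L(z^+))=c_L(1+\theta)/2$, that bracket is
\[
\frac{c_L}4\big(e'_tg_t-e_tg'_t-e_t+e'_t\big)+\frac{e_t-e'_t}2\cdot\frac{c_L(1+\theta)}2
=\frac{c_L}4\big(e'_tg_t+e_t(\theta-g'_t)-\theta e'_t\big).
\]
The pair $(g_t,e_t)$ is determined by the seed and the opponent's earlier actions at $s_1$.
Given these, $e'_t$ has mean zero, while $\theta$ and $g'_t$ both have mean $\mu_t$.
So the first two terms have mean zero.

Over a phase of length $B$, the terms $\theta e'_t$ sum to $|X|$, where $X$ is a sum of $B$ independent signs.
By H\"older's inequality, $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{B/3}$.
Each of the $F$ nonempty phases has $B\ge\lfloor T/F\rfloor\ge T/(2F)$.
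Hence the expected payoff over all episodes is at most
\[
-\frac18\,F\sqrt{\frac{T}{6F}}\ \le\ -\frac1{20}\sqrt{FT}\ =\ -\frac1{20}\min\big\{T,\sqrt{R^LT}\big\}.
\]
The payoff function and the opponent's policies are independent of the learner's seed.
Some fixed realization of them therefore satisfies the same bound.
This proves Theorem~\ref{thm:local}, and Theorem~\ref{thm:window-lower} for $w=1$.

For general $w$, replace each state of the $(4L+2)$-layer game by a chain of $w$ copies, and pad with sinks to horizon $H$.
The first $w-1$ copies pay zero and lead to the next copy whatever the actions, and the opponent plays action $1$ there.
The last copy behaves like the original state.
Each original layer now occupies one window.
A $1$-windowed learner for the original game can simulate a $w$-windowed learner for the new one, including its actions at the added copies, and receives the same payoff.
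\end{proof}

\section{Copycat strategy with planning windows}
We now prove Theorem~\ref{thm:window-upper}.
The learner forms the same array $M_t$ as in Algorithm~\ref{alg:main}.
In each window, it plays a Markov maximin policy of the game that has transitions $P$ and payoffs $M_t$, and ends with that window.
This learner is $w$-windowed and runs in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:window-upper}]
Let $k=\lceil H/w\rceil$ and $C=3n\lambda\sqrt{w|S|}$, so that $C\ge6w$.
Let $y^j$ and $M^j$ be the restrictions of $y$ and $M$ to window $j$, and put $\En_j=(\E\|y^j\|^2)^{1/2}$.

Let $v_t(s)$ be the value of the game in window $j$ from a state $s$ in its first layer.
Backward induction with \eqref{eq:val} and Assumption~\ref{as:mirror} gives $v_t(\sigma s)=-v_t(s)$.
A trajectory uses at most $w$ entries of $M^j_t$, each once.
Thus $v_t(s)$ is a $\sqrt w$-Lipschitz function of $M^j_t$ that vanishes at zero.
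For $j>1$ and $s'$ in the preceding layer, define
\[
\phi_t(s',a,b)=\sum_sP(s\mid s',a,b)\,v_t(s).
\]
Each coordinate of $\phi_t$ has the same two properties, and $\phi_t$ is odd.
If $s^j_t$ is the state at which episode $t$ enters window $j$, the maximin guarantee and \eqref{eq:odd} give
\[
\E\langle M^j_t,y^j_t\rangle\ \ge\ 2\,\E\,v_t(s^j_t)=\E\sum_{s',a,b}\phi_t(s',a,b)\,y_t(s',a,b).
\]
For $j=1$ the lower bound is zero, since $\sigma s_1=s_1$.

Apply Lemma~\ref{lem:energy} to $y^j$, and Lemma~\ref{lem:pair} to each of the at most $n^2|S|$ coordinates $(s',a,b)$.
With $\En_0=0$, Cauchy--Schwarz yields
\[
\En_j^2\le2w\lambda T+2\sqrt{2w}\,\lambda\,\En_j\cdot n\sqrt{|S|}\,\En_{j-1}.
\]
Hence $\En_j\le\sqrt{2w\lambda T}+C\En_{j-1}$.
As $C\ge6$, we get $\sum_j\En_j\le\frac{36}{25}C^{k-1}\sqrt{2w\lambda T}$.
Since $u$ is odd, \eqref{eq:odd} and Lemma~\ref{lem:energy} imply
\[
\E\Big|\sum_t\langle u,I_t\rangle\Big|\le\frac{n\sqrt{|S|}}{\sqrt2}\sum_j\En_j\le\tfrac12C^k\sqrt T.
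\]
Replacing realized payoffs by policy values adds a martingale term of expected absolute value at most $H\sqrt T$.
This is at most $\frac12C^k\sqrt T$, because $C^k\ge6wk\ge6H$.
\end{proof}

\section{Limitations}
Our bounds determine the order of the exponent, and leave its constant open.
For local learners we do not know whether the powers of $\log T$ can be removed.
For windowed learners the base of the exponential is constant in the lower bound and polynomial in the upper bound, and Theorem~\ref{thm:window-upper} assumes known transitions.

The lower bounds concern the information a learner uses.
They do not apply to an imitator whose early decisions depend on observations from the whole horizon, for example through shared parameters.
All results assume a finite horizon, observed states and actions, and a known mirror.

\begin{thebibliography}{99}
\bibitem[Abbeel and Ng(2004)]{abbeel}
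P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. \emph{ICML}, 2004.
\bibitem[Ablin and Cohen(2025)]{ablin}
D.~Ablin and A.~Cohen. Playing Markov games without observing payoffs. arXiv:2509.00179, 2025.
\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.
\bibitem[Blum and Dutz(2024)]{blum}
A.~Blum and M.~Dutz. Winning without observing payoffs: Exploiting behavioral biases to win nearly every round. arXiv:2404.00150, 2024.
\bibitem[Daniely et~al.(2015)]{daniely}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Duersch et~al.(2014)]{duersch}
P.~Duersch, J.~Oechssler, and B.~C. Schipper. When is tit-for-tat unbeatable? \emph{International Journal of Game Theory}, 43, 2014.
\bibitem[Feldman et~al.(2010)]{feldman}
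M.~Feldman, A.~Kalai, and M.~Tennenholtz. Playing games without observing payoffs. \emph{Innovations in Computer Science}, pages 106--110, 2010.
\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Jin et~al.(2021)]{vlearning}
C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Liu et~al.(2026)]{liu}
J.~Liu, H.~Luo, L.~J. Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
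\bibitem[Rajaraman et~al.(2020)]{rajaraman}
N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Ross and Bagnell(2010)]{ross}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem[Shannon(1949)]{shannon}
C.~E. Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28, 1949.
\bibitem[Syed and Schapire(2007)]{syed}
U.~Syed and R.~E. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem[Young(1936)]{young}
L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 67, 1936.
\bibitem[Yu et~al.(2021)]{yu}
T.~Yu, Y.~Tian, J.~Zhang, and S.~Sra. Provably efficient algorithms for multi-objective competitive RL. \emph{ICML}, 2021.
\bibitem[Zamir(1971)]{zamir}
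S.~Zamir. On the relation between finitely and infinitely repeated games with incomplete information. \emph{International Journal of Game Theory}, 1, 1971.
\bibitem[Zinkevich and Balch(2001)]{balch}
M.~Zinkevich and T.~Balch. Symmetry in Markov decision processes and its implications for single agent and multiagent learning. \emph{ICML}, 2001.
\bibitem[Zinkevich et~al.(2007)]{cfr}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:max}}
Suppose $u$ has nonzero expected sum under self-play of $\pi$.
Let the opponent use $\pi(\sigma s)$ at each state $s$ in every episode.
The average occupancy $\mu_T=\frac1T\sum_t\E I_t$ does not depend on the payoff, which the learner never sees.
Let $\mu$ be a limit point of $\mu_T$, and write $\mu(s,a)$ and $\mu(s)$ for its marginals.

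The indicator of $(s,a,b)$ minus that of $(\sigma s,b,a)$ is an odd payoff, so it satisfies Assumption~\ref{as:fair}(ii).
The learner's guarantee for these payoffs gives $\mu(s,a,b)=\mu(\sigma s,b,a)$.
The opponent's policy gives $\mu(s,a,b)=\mu(s,a)\,\pi(b\mid\sigma s)$.
Combining the two,
\[
\mu(s,a)=\sum_b\mu(\sigma s,b,a)=\mu(\sigma s)\,\pi(a\mid s)=\mu(s)\,\pi(a\mid s).
\]
Also $\mu(s_1)=1$, and $\mu(s')=\sum_{s,a,b}\mu(s,a,b)P(s'\mid s,a,b)$ for $s'\ne s_1$.
By induction over layers, $\mu$ is the occupancy of self-play of $\pi$.
This holds for every limit point, so $\langle u,\mu_T\rangle$ converges to a nonzero number.
Since $\Loss_T\ge T|\langle u,\mu_T\rangle|$, the proposition follows. \qed

\section{Examples}\label{app:examples}
\subsection{Fair games}
In a mirror game, the law of a self-play trajectory is unchanged when every step $(s,a,b)$ is replaced by $(\sigma s,b,a)$.
This gives Assumption~\ref{as:fair}(i).
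Whenever (i) holds, those two steps are equally likely in self-play, so every odd payoff satisfies (ii).

When $\sigma$ is the identity, (i) is automatic, and (ii) says that $V^{\pi,\pi}(s_1)=0$ for all Markov $\pi$.
This holds in an SSG, where every payoff matrix is skew-symmetric.
It also holds in an MSG or HSG, where $V^{\pi^1,\pi^2}(s_1)=-V^{\pi^2,\pi^1}(s_1)$.

\subsection{Mirror game but not SSG}
Take any zero-sum Markov game and a copy of it with the players exchanged.
Add a first step that enters each with probability $1/2$, and let $\sigma$ exchange the copies.
The result is a mirror game.

For instance, suppose the original game has one state $s$ with $u(s,a,b)=\Ind[a=1]$.
Then $V^{\pi,\pi}(s_1)=\frac12(\pi(1\mid s)-\pi(1\mid\sigma s))$, which can be nonzero.
No redistribution of payoffs that preserves policy values turns this game into an SSG.

\subsection{Long games of small depth}
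Call $s$ \emph{neutral} if $\sigma s=s$.
In a mirror game, $D$ is at most the largest number of consecutive non-neutral states on a possible trajectory.
Indeed, $V_{f_s}$ vanishes at neutral states by symmetry.
If $s'$ tilts $s$, we can therefore follow successors with $V_{f_s}\ne0$ from $s'$ to $s$ or $\sigma s$, meeting no neutral state after $s'$.
Joining these paths along a tilting chain, and mirroring them when needed, gives at least $D$ consecutive non-neutral states.
Theorem~\ref{thm:upper} thus gives a polynomial bound for matches that return to a neutral position within a bounded number of moves.

\end{document}
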